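# Contraction of the Pairwise Pseudo Posterior Under Informative Sampling: Counterexamples and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams and Savitsky state that a pseudo posterior weighted by pairwise inclusion probabilities contracts on the population generating distribution under seven conditions. As printed, their theorem has a three-line proof, because two of the conditions are incompatible. When the fourth order condition is restricted to distinct units, as was evidently intended, the theorem is false, even for simple random sampling. A second counterexample shows that rescaling the weights does not rescue it. The intended statement therefore has no proof at full strength. We prove its bound under each of two corrections. The first keeps the estimator and all of the intended designs, and strengthens the condition on the model. The second needs no entropy or sieve condition, but scales the weights by a constant and requires negative association between clusters. The proof is elementary and uses no tests.

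## 1. Introduction

A data analyst observes a sample from a finite population and wants to learn the distribution, $P_0$, that generated the population. If selection depends on the responses, an unweighted posterior may concentrate in the wrong place. Savitsky and Toth (2016) compensate by raising each likelihood term to the inverse of its inclusion probability. Williams and Savitsky (2018), hereafter WS, build the exponent from pairwise inclusion probabilities. Their Theorem 2.1 asserts a contraction rate for the resulting pseudo posterior. We seek a short proof of that assertion, and refer throughout to its arXiv text.

### 1.1 Examples

Two familiar designs show that the hypotheses need attention.

*Example 1: Simple random sampling.* When $n$ of $N$ units are drawn uniformly, the weight used in the theorem equals $N/n$ for every sampled unit. The likelihood is thus raised to a power greater than one. Its ratio to the true likelihood then need not have expectation at most one, a property on which the usual contraction argument depends.

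*Example 2: Household sampling.* Let households be sampled independently. Take $i,j$ in one household, and $k,\ell$ in two other households. The joint inclusion probabilities satisfy $\pi_{ikj\ell}/(\pi_{ik}\pi_{j\ell})=\pi_{ij}/(\pi_i\pi_j)$. The fourth order condition of WS requires this ratio to approach one, and so excludes persistent dependence within households. Our conditions allow such dependence.

### 1.2 Scope of the Results

Proposition 2.1 proves the theorem as printed, but only by showing that it is vacuous. Theorem 2.2 disproves the intended version. Theorem 2.3 recovers the asserted bound under corrected hypotheses. It is a corrected theorem, and we do not claim it under the original hypotheses.

The argument of WS relies on tests, a decomposition into Hellinger shells, and an expansion in third and fourth order inclusion probabilities. The proof of Theorem 2.3(a) uses one variance bound and the inequality $\log x\le 2(\sqrt x-1)$. Part (b) adds one product inequality. Both enabling lemmas are proved in the Appendix.

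### 1.3 Review of Related Methods

The only earlier argument for the theorem that we know is that of WS, adapted from Savitsky and Toth (2016). Williams and Savitsky (2020) adapt it to marginal weights with dependence inside bounded blocks, and we borrow their use of blocks.

Han and Wellner (2021) study weighted posteriors through uniform limit theorems. Popov (2026) refuted those limit theorems with a design that selects all units sharing the value of one binary variable. He repaired them under a subgaussian condition implied by negative association, and Han (2026) gave another repair. Popov's design has vanishing pairwise inclusion probabilities, so it lies outside the conditions of WS. Our second counterexample randomizes such a design over many binary variables. Relatedly, Chen (2026) shows that inclusion probabilities of the first two orders do not determine asymptotic normality. Our population model, with infinitely many binary features and a slowly decaying prior, is close in spirit to that of Grünwald and Langford (2007).

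The tools in our positive results are known. The denominator bound follows Ghosal, Ghosh and van der Vaart (2000, Lemma 8.1). Upper envelopes for likelihood ratios appear in Wong and Shen (1995) and Barron, Schervish and Wasserman (1999). The use of a fractional power to avoid tests is due to Walker and Hjort (2001), Zhang (2006), and Bhattacharya, Pati and Yang (2019). Lemma A.2 combines the averaging device of Hoeffding (1963) with the coloring device of Janson (2004). Bertail and Clémençon (2016) use negative association to obtain exponential bounds in survey sampling.

## 2. Pairwise Weighting and Contraction

### 2.1 Pseudo Posterior Distribution

We suppress the index of the sequence of populations. The population values $\mathbf X=(X_1,\dots,X_N)$ are independent, with densities $p_0=(p_{0,1},\dots,p_{0,N})$ relative to a $\sigma$-finite measure $\mu$. Each $P$ in the model $\mathcal P$ has densities $p=(p_1,\dots,p_N)$, jointly measurable in $P$ and the observation. The prior is $\Pi$.

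Given $\mathbf X$, the design draws inclusion indicators $\delta_1,\dots,\delta_N$, with sum $n$. A symbol such as $\pi_{ikj\ell}$ denotes the probability, given $\mathbf X$, that all listed units are sampled. Put

$$
V_{ik}=\frac{\delta_i\delta_k}{\pi_{ik}},\qquad
W_i=\frac1{N-1}\sum_{k\ne i}V_{ik},\qquad
L(P)=\prod_{i=1}^N\Big\{\frac{p_i}{p_{0,i}}(X_i)\Big\}^{W_i},
$$

with $0^0=1$. For a scale $\alpha>0$, define

$$
\Pi^\pi_\alpha(A)=\frac{\int_A L^\alpha\,d\Pi}{\int_{\mathcal P}L^\alpha\,d\Pi}.
$$

The theorem of WS concerns $\alpha=1$. Their computations normalize the weights to sum to $n$, which corresponds to $\alpha=n/\sum_iW_i$. Unconditional probabilities and expectations refer jointly to the population and the sample.

### 2.2 Empirical Process Functionals

For functions $g=(g_1,\dots,g_N)$, write

$$
\mathbb P^\pi_Ng=\frac1N\sum_iW_ig_i(X_i),\qquad
\mathbb P_Ng=\frac1N\sum_ig_i(X_i),\qquad
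P_0g=\mathbb E\,\mathbb P_Ng,
$$

and let $\|g\|^2=N^{-1}\sum_i\int g_i^2\,d\mu$. With $h_i^2=\int(\sqrt{p_i}-\sqrt{p_{0,i}})^2d\mu$, the ordinary and weighted Hellinger distances from $P$ to $P_0$ are given by

$$
d(P)^2=\frac1N\sum_ih_i^2,\qquad d^\pi(P)^2=\frac1N\sum_iW_ih_i^2 .
$$

### 2.3 Main Results

Let $\xi=\xi_N\to0$ with $N\xi^2\to\infty$, and fix $C>0$. WS impose the following conditions, for large $N$ and with probability one.

- **(A1)** (Entropy) There are sets $\mathcal P_N\subset\mathcal P$ such that, for every $t>\xi$, the set $\{P\in\mathcal P_N:d(P)<t\}$ is covered by at most $e^{N\xi^2}$ Hellinger balls of radius $t/36$.
- **(A2)** (Sieve) $\Pi(\mathcal P\setminus\mathcal P_N)\le e^{-2(1+2C)N\xi^2}$.
- **(A3)** (Prior mass) $\Pi(B)\ge e^{-CN\xi^2}$, where
$$B=\{P:-P_0\log(p/p_0)\le\xi^2,\ P_0[\log(p/p_0)]^2\le\xi^2\}.$$
- **(A4)** (Second order) $\pi_{ik}\ge1/\gamma$ for $i\ne k$.
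- **(A5)** (Third order) $\pi_{ik\ell}\le C_5\pi_{ik}\pi_{i\ell}$ for distinct $i,k,\ell$.
- **(A6)** (Fourth order) $|\pi_{ikj\ell}/(\pi_{ik}\pi_{j\ell})-1|\le C_4/N$ whenever $i\ne j$, $k\ne i$ and $\ell\ne j$.
- **(A7)** (Sampling fraction) $n/N\to f\in(0,1)$.

WS express (A7) with the symbol $\mathcal O(1)$, which they define to mean a quantity tending to zero. Their theorem asserts that, with $C_3=C_4+C_5+1$, a constant $K>0$ and sufficiently large $M$,

$$
\mathbb E\,\Pi_1^\pi(d^\pi\ge M\xi)\le
\frac{16\gamma^2(\gamma+C_3)}{(Kf+1-2\gamma)^2N\xi^2}
+5\gamma\exp\Big(-\frac{Kn\xi^2}{2\gamma}\Big)\longrightarrow0. \tag{1}
$$

**Proposition 2.1.** *No sequence of designs satisfies (A4), (A6) and (A7). Hence (A1)–(A7) imply (1), vacuously.*

*Proof.* Condition (A6) permits $k=j$ and $\ell=i$, which gives $1/\pi_{ij}\le1+C_4/N$. So $\pi_i\ge\pi_{ij}\ge1-C_4/N$ for every $i$, and $\mathbb E(n/N)\to1$. But (A7) and bounded convergence give $\mathbb E(n/N)\to f<1$. ∎

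WS describe (A6) as asymptotically independent sampling of pairs. We write **(A6′)** for that reading, in which the inequality is required only for four distinct units.

**Theorem 2.2.** *There is a fixed countable model with a fixed prior that satisfies (A1)–(A3), with $C=1$, for every sequence $\xi$ as above. For this model there are two designs of fixed sample size, each satisfying (A4), (A5), (A6′) and (A7), under which*

$$
\mathbb E\,\Pi^\pi_\alpha(d^\pi\ge1/10)\longrightarrow1. \tag{2}
$$

*(a) The first design is simple random sampling, and (2) holds for $\alpha=1$.*

*(b) Under the second design, (2) holds for every fixed $\alpha>0$, and also for $\alpha=n/\sum_iW_i$.*

The proof is in Section 3. A correction that admits simple random sampling must therefore either strengthen (A1)–(A3), or change both the weights and the design conditions. We treat each option.

Partition the population into clusters of at most $b$ units, where $b$ is a fixed integer. Call two pairs of units *separated* if no cluster meets both pairs.

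**(B1)** (One-sided factorization) For separated pairs $\{i,k\}$ and $\{j,\ell\}$,
$$\pi_{ikj\ell}\le(1+C_4/N)\,\pi_{ik}\pi_{j\ell}.$$

**(B2)** (Effective dimension $D$) There are functions $\phi_1,\phi_2,\dots$ with $\sum_j\|\phi_j\|^2\le D$ and the following property. For each $P\in\mathcal P$, there is a square-summable real sequence $(c_j)$ such that $v=\sqrt{p_0}+\sum_jc_j\phi_j$ satisfies
$$
\sqrt p\le v,\qquad \|v\|^2\le1+\xi^2,\qquad \sum_jc_j^2\le\|v-\sqrt{p_0}\|^2 .
$$
The first inequality is required outside a null set that does not depend on $P$.

**(B3)** (Negative association between clusters) $\operatorname{Cov}(F,G\mid\mathbf X)\le0$ whenever $F$ and $G$ are nondecreasing functions of the indicators in two disjoint collections of clusters.

Condition (B1) follows from (A6′) with $b=1$. It also follows from (B3), with $C_4=0$. Condition (B2) replaces (A1) and (A2). It holds with bounded $D$ in smooth parametric models, and with finite $D$ in every model having finite $L_1$ bracketing numbers. Section 4 verifies these claims and gives designs that satisfy (B3).

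**Theorem 2.3.** *Suppose (A3), (A4) and (B1) hold, and put $\Lambda=8b\gamma+2C_4+1$.*

*(a) If (B2) holds and $M^2\ge16\gamma(C+3)$, then*

$$
\mathbb E\,\Pi_1^\pi(d^\pi\ge M\xi)\le\frac{16\gamma\Lambda(D+1)}{M^2N\xi^2}+\exp\Big(-\frac{M^2N\xi^2}{16\gamma}\Big).
$$

*(b) If (B3) holds, $0<\alpha\le1/(16b\gamma)$ and $\alpha M^2\ge4\gamma(C+1)$, then*

$$
\mathbb E\,\Pi_\alpha^\pi(d^\pi\ge M\xi)\le\frac{16\gamma^2\Lambda}{M^4N\xi^2}+\exp\Big(-\frac{\alpha M^2N\xi^2}{2\gamma}\Big).
$$

*Proof.* Put $r^2=M^2\xi^2/\gamma$. Since $W_i\le\gamma$, the set $\{d^\pi\ge M\xi\}$ lies in the nonrandom set $A=\{d\ge r\}$. Lemma A.1 gives

$$
\mathbb E\big[(\mathbb P_N^\pi-P_0)g\big]^2\le\frac\Lambda N\,P_0g^2 . \tag{3}
$$

*The denominator.* Let $\bar\ell=\Pi(B)^{-1}\int_B\log(p/p_0)\,d\Pi$. By Fubini's theorem and Jensen's inequality, $P_0\bar\ell\ge-\xi^2$ and $P_0\bar\ell^{\,2}\le\xi^2$. So $Y=(\mathbb P_N^\pi-P_0)\bar\ell/\xi$ has $\mathbb EY^2\le\Lambda/N$. Jensen's inequality and (A3) give

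$$
\int L^\alpha d\Pi\ \ge\ \Pi(B)\,e^{\alpha N\mathbb P_N^\pi\bar\ell}\ \ge\ \exp\big(-N\{(C+\alpha)\xi^2+\alpha\xi|Y|\}\big). \tag{4}
$$

*Part (a).* Put $Z_j=(\mathbb P_N^\pi-P_0)(\phi_j/\sqrt{p_0})$ and $Z=(\sum_jZ_j^2)^{1/2}$. By (3), $\mathbb EZ^2\le\Lambda D/N$.

Given $P$, take $v$ from (B2) and let $\rho=\|v-\sqrt{p_0}\|$. Define

$$g=\frac{v}{\sqrt{p_0}}-1=\sum_jc_j\frac{\phi_j}{\sqrt{p_0}}.$$

By Cauchy–Schwarz, this series converges in $L_2(P_0)$, and pointwise outside a $P_0$-null set that does not depend on $P$. Expanding $\rho^2$ shows that $2P_0g=\|v\|^2-1-\rho^2\le\xi^2-\rho^2$. Since $\log x\le2(\sqrt x-1)$,

$$
\frac1N\log L(P)\le2\,\mathbb P_N^\pi g=2P_0g+2\sum_jc_jZ_j
\le\xi^2-\rho^2+2\rho Z\le\xi^2-\frac{\rho^2}2+2Z^2 .
$$

From $0\le\sqrt p\le v$ we get $\|v-\sqrt p\|^2\le\|v\|^2-1\le\xi^2$. Hence $d(P)^2\le2\rho^2+2\xi^2$. Almost surely, then,

$$
\sup_{P\in A}\frac1N\log L(P)\le-\frac{r^2}4+\frac32\xi^2+2Z^2 .
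$$

Combine this with (4), using $\xi|Y|\le\xi^2/2+2Y^2$ and $(C+3)\xi^2\le r^2/16$. The result is

$$
\Pi_1^\pi(A)\le\exp\Big(-N\Big\{\frac{3r^2}{16}-2(Y^2+Z^2)\Big\}\Big).
$$

By Markov's inequality, $Y^2+Z^2>r^2/16$ has probability at most $16\Lambda(D+1)/(Nr^2)$. Outside that event, $\Pi_1^\pi(A)\le e^{-Nr^2/16}$. This proves (a).

*Part (b).* Apply Lemma A.2 with $s=2\alpha$ and $t_i=\{(p_i/p_{0,i})(X_i)\}^{1/2}$. The $t_i$ are independent with means $1-h_i^2/2$, so

$$
\mathbb E\,L(P)^\alpha\le\prod_i(1-\alpha h_i^2)\le e^{-\alpha Nd(P)^2}.
$$

Thus $\mathbb E\int_AL^\alpha d\Pi\le e^{-\alpha Nr^2}$. By Chebyshev's inequality, $\xi|Y|>r^2/4$ has probability at most $16\Lambda\xi^2/(Nr^4)$. Outside that event, the right side of (4) is at least $e^{-\alpha Nr^2/2}$, because $(C+\alpha)\xi^2\le\alpha r^2/4$. Therefore

$$
\mathbb E\,\Pi_\alpha^\pi(A)\le\frac{16\Lambda\xi^2}{Nr^4}+e^{-\alpha Nr^2/2},
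$$

which is (b). ∎

To recover the bound of WS, fix any $K>0$ with $Kf+1\ne2\gamma$. Suppose $D$ is bounded in part (a), or $\alpha$ is fixed in part (b). Since $n\le N$, our bound is smaller than the right side of (1), term by term, once $M$ exceeds a constant independent of $N$. If $D$ grows, the bound in (a) still tends to zero when $D=o(N\xi^2)$. Neither part uses (A1), (A2), (A5) or (A7).

## 3. Counterexamples

This section proves Theorem 2.2.

### 3.1 Population Model

Let the $X_i$ be uniform on $[0,1]$, and write $x^{(j)}$ for the $j$th binary digit of $x$. The digits $X_i^{(j)}$ are independent fair bits. The model and prior are

$$
p_0(x)=1,\qquad p_j(x)=\tfrac12+x^{(j)}\quad(j\ge1),\qquad \Pi(\{P_j\})=c\,(j+1)^{-8}\quad(j\ge0),
$$

where $j$ now indexes the model and $c<1$ is the normalizing constant.

Take $C=1$, $k=\lfloor e^{N\xi^2}\rfloor$ and $\mathcal P_N=\{P_0,\dots,P_{k-1}\}$. Then (A1) holds by counting. For large $N$, (A2) holds because $\Pi(\mathcal P\setminus\mathcal P_N)\le k^{-7}/7\le e^{-6N\xi^2}$. Condition (A3) holds because $\Pi(B)\ge c$.

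Every $P_j$ with $j\ge1$ has $d(P_j)^2=2-\sqrt{1/2}-\sqrt{3/2}>0.06$. Both designs below satisfy $\sum_iW_i\ge N/6$, so $d^\pi(P_j)>1/10$. To prove (2), it therefore suffices to show that $\Pi_\alpha^\pi(\{P_0\})\to0$ in probability.

If every sampled unit has digit $J$ equal to one, comparing $P_0$ with $P_J$ gives

$$
\Pi_\alpha^\pi(\{P_0\})\le(J+1)^8\,(2/3)^{\alpha\sum_iW_i}. \tag{5}
$$

Both designs also have $n/N=f$ and satisfy

$$
\pi_T=f^{|T|}+O(1/N) \tag{6}
$$

uniformly over populations and over sets $T$ of at most four units. Here $O$ has its usual meaning. Conditions (A4), (A5), (A6′) and (A7) follow.

### 3.2 Simple Random Sampling

Let $N=27n$ and draw $n$ units uniformly, independently of $\mathbf X$. Then $\pi_T=\prod_{t=0}^{|T|-1}(n-t)/(N-t)$, which gives (6) and $W_i=27\delta_i$.

Let $J$ be the first digit that equals one for all sampled units. It is geometric with mean $2^n$, so $\Pr(J\ge3^n)\le(2/3)^n$. When $J<3^n$, inequality (5) and $(3/2)^3>3$ give

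$$
\Pi_1^\pi(\{P_0\})\le3^{8n}(2/3)^{27n}\le3^{-n}.
$$

This proves part (a).

### 3.3 A Design That Defeats Rescaling

Let $N=2n\ge4$ and $S_j=\{i:X_i^{(j)}=1\}$. Let $J_1<\dots<J_m$ be the first $m=N^3$ indices with $|S_j|=n$. The sets $S_{J_1},\dots,S_{J_m}$ are independent and uniform among subsets of size $n$. Since $\Pr(|S_j|=n)\ge1/(N+1)$, we have $\mathbb EJ_m\le N^3(N+1)$.

Call the population *good* if both of the following hold:

1. $J_m<N^5$.
2. For every set $T$ of at most four units, the proportion of $S_{J_1},\dots,S_{J_m}$ containing $T$ is within $1/N$ of the inclusion probability of $T$ under simple random sampling.

Hoeffding's (1963) inequality states that a mean of $m$ independent indicators deviates from its expectation by more than $t$ with probability at most $2e^{-2mt^2}$. With Markov's inequality and a union bound, it gives

$$
\Pr(\text{not good})\le(N+1)/N^2+2N^4e^{-2N}\longrightarrow0 .
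$$

For a good population, choose $J$ uniformly from $J_1,\dots,J_m$ and take $S_J$ as the sample. For any other population, use simple random sampling. Then (6) holds for every population. Since $\pi_{ik}\le1$, we also have $\sum_iW_i\ge n(n-1)/(N-1)\ge N/6$.

On a good population, (5) is at most $N^{40}(2/3)^{\alpha N/6}$ for fixed $\alpha$. For the normalized weights, it is at most $N^{40}(2/3)^n$. Both bounds tend to zero, which proves part (b). ∎

### 3.4 Remarks

The proof of Lemma A.1 in WS bounds the expected pseudo likelihood ratio by one, using the assertion that $p/p_0\le1$. In Section 3.2, however,

$$\mathbb EL(P_j)=\big[\{(1/2)^{27}+(3/2)^{27}\}/2\big]^n\qquad(j\ge1),$$

which grows exponentially.

Exact factorization in (A6′) would not help. If units are sampled independently with probability $1/28$, then $W_i\ge27\delta_i$ for all $i$ with probability tending to one. The argument of Section 3.2 then applies conditionally on the sample.

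Under simple random sampling, pairwise and marginal weights coincide. Part (a) therefore also contradicts Theorem 1 in the arXiv text of Williams and Savitsky (2020). It likewise contradicts Theorem 3.1 in the arXiv text of Savitsky and Toth (2016), when their independence condition is read as $\pi_{ij}/(\pi_i\pi_j)=1+O(1/N)$.

## 4. Application to Models and Designs

### 4.1 Models Satisfying (B2)

For simplicity, take the observations to be identically distributed.

*Smooth parametric models.* Let $\Theta$ be a bounded open ball in $\mathbb R^k$ containing $\theta_0$. Let $H$ be the $L_2$ Sobolev space on $\Theta$ of an integer order greater than $1+k/2$. By the Sobolev embedding theorem, there is a constant $S$ such that every continuous $F\in H$ is Lipschitz with constant $S\|F\|_H$.

Suppose that $F_x(\theta)=\sqrt{p_\theta(x)}$ is continuous in $\theta$, that $\int\|F_x\|_H^2\,d\mu(x)<\infty$, and that $|\theta-\theta_0|\le a\,d(P_\theta)$ for a constant $a$. For an orthonormal basis $(e_j)$ of $H$, put

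$$
\phi_j(x)=Sa\,\langle F_x,e_j\rangle_H,\qquad c_j=\frac{e_j(\theta)-e_j(\theta_0)}{Sa}.
$$

Then $v=\sqrt{p_\theta}$. The functional $F\mapsto F(\theta)-F(\theta_0)$ has norm at most $Sa\,d(P_\theta)$, so $\sum_jc_j^2\le d(P_\theta)^2$. By Parseval's identity, (B2) holds with the constant $D=S^2a^2\int\|F_x\|_H^2\,d\mu(x)$.

*Models with finite bracketing numbers.* Suppose every density in the model lies below one of $u_1,\dots,u_D$, where $u_j\ge0$ and $\int u_j\,d\mu\le1+\xi^2$. Put $\rho_j=\|\sqrt{u_j}-\sqrt{p_0}\|$ and $\phi_j=(\sqrt{u_j}-\sqrt{p_0})/\rho_j$, with $\phi_j=0$ if $\rho_j=0$. When $p\le u_j$, take $c_j=\rho_j$ and all other coefficients zero. This verifies (B2).

For a fixed model with finite $L_1$ bracketing numbers, we may let $\xi$ decrease slowly enough that $D=o(N\xi^2)$. Enlarging $\xi$ preserves (A3). The estimator of WS is therefore consistent in such models under (A3), (A4) and (A6′), although the rate obtained may be slow.

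### 4.2 Designs Satisfying (B3)

All statements here are conditional on $\mathbf X$. If clusters are sampled independently, (B3) holds with equality, whatever the design within each cluster. For $b=1$, (B3) is ordinary negative association. This holds for simple random sampling (Joag-Dev and Proschan, 1983), and for Sampford and Pareto sampling (Brändén and Jonasson, 2012).

The condition also covers two-stage household designs. Let the household indicators $I_c$ be negatively associated. Let the within-household selection vectors $\eta_c$ be independent of one another and of $I$, so that the unit indicators in household $c$ are $I_c\eta_c$. For $F,G$ as in (B3), negative association of $I$ gives

$$\mathbb E(FG\mid\eta)\le\mathbb E(F\mid\eta)\,\mathbb E(G\mid\eta).$$

The two factors depend on disjoint collections of the $\eta_c$, so they are independent. Taking expectations proves (B3).

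## 5. Conclusions

The fourth order condition of WS controls the variance of a weighted average. That suffices for the denominator of the pseudo posterior, and for the numerator when the model has small effective dimension. It does not suffice under (A1)–(A3).

None of the changes in Theorem 2.3 can simply be undone. Section 3.2 shows that (B2) cannot be replaced by (A1)–(A2) in part (a), and that $\alpha=1$ is not allowed in part (b). Section 3.3 shows that (B3) cannot be replaced by (A6′). We do not claim that these conditions, or the constant $1/(16b\gamma)$, are the weakest possible. In particular, Theorem 2.3 does not treat weights normalized to sum to $n$.

## Appendix A. Enabling Lemmas

**Lemma A.1.** *Under (A4) and (B1), inequality (3) holds for every $g$ with $P_0g^2<\infty$.*

*Proof.* Condition on $\mathbf X$. Index the $m=\binom N2$ unordered pairs by $e=\{i,k\}$, and put $a_e=\{g_i(X_i)+g_k(X_k)\}/2$. Then

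$$
\mathbb P_N^\pi g=\frac1m\sum_ea_eV_e,\qquad \frac1m\sum_ea_e=\mathbb P_Ng,\qquad\frac1m\sum_ea_e^2\le\mathbb P_Ng^2 .
$$

Each $V_e$ has mean one and lies in $[0,\gamma]$. Hence $\operatorname{Cov}(V_e,V_{e'})\le\kappa_{ee'}$, where $\kappa_{ee'}=C_4/N$ for separated pairs and $\kappa_{ee'}=\gamma$ otherwise.

At most $2b(N-1)$ pairs fail to be separated from a given pair. So each row of the symmetric matrix $\kappa$ sums to at most $R=m(4b\gamma+C_4)/N$. For nonnegative coefficients $x_e$, the inequality $x_ex_{e'}\le(x_e^2+x_{e'}^2)/2$ gives

$$\operatorname{Var}\Big(\sum_ex_eV_e\Big)\le R\sum_ex_e^2.$$

Apply this to the positive and negative parts of $(a_e)$, and use $\operatorname{Var}(U-U')\le2\operatorname{Var}U+2\operatorname{Var}U'$. We obtain

$$
\operatorname{Var}(\mathbb P_N^\pi g\mid\mathbf X)\le\frac{2R}{m^2}\sum_ea_e^2\le\frac{8b\gamma+2C_4}N\,\mathbb P_Ng^2 .
$$

The conditional mean is $\mathbb P_Ng$, which has mean $P_0g$ and variance at most $P_0g^2/N$. The law of total variance gives (3). ∎

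**Lemma A.2.** *Under (A4) and (B3), if $0<s\le1/(8b\gamma)$ and $t_1,\dots,t_N\ge0$ are functions of $\mathbf X$, then*

$$
\mathbb E\Big[\prod_it_i^{sW_i}\,\Big|\,\mathbf X\Big]\le\prod_i\{1+s(t_i-1)\}.
$$

*Proof.* Condition on $\mathbf X$, and read unit labels modulo $N$. Since $W_i$ is the average of $V_{i,i+h}$ over $h=1,\dots,N-1$, the arithmetic–geometric mean inequality gives

$$
\prod_it_i^{sW_i}\le\frac1{N-1}\sum_{h=1}^{N-1}\prod_it_i^{sV_{i,i+h}} .
$$

It suffices to bound the expectation of each summand, so fix $h$.

A cluster meets the pair $\{i,i+h\}$ for at most $2b$ values of $i$. Each of these $N$ indexed pairs is therefore separated from all but at most $4b-2$ of the others. Greedy coloring splits the indices into $4b$ classes, possibly empty, within which all pairs are separated. Split each class again according to whether $t_i\ge1$. This gives $q=8b$ classes.

Put $F_i=t_i^{qsV_{i,i+h}}$. Within a class, the $F_i$ are nonnegative, are monotone in the same direction, and depend on disjoint collections of clusters. Condition (B3) also applies to two nonincreasing functions, by changing both signs. Applying it repeatedly gives $\mathbb E\prod F_i\le\prod\mathbb EF_i$ over each class.

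Recall that $t^x\le1+x(t-1)$ for $t\ge0$ and $0\le x\le1$. Since $0\le qsV_{i,i+h}\le1$ and $\mathbb EV_{i,i+h}=1$, we get $\mathbb EF_i\le1+qs(t_i-1)$. Hölder's inequality across the $q$ classes, followed by the same elementary inequality with $x=1/q$, yields

$$
\mathbb E\prod_iF_i^{1/q}\le\prod_i\{1+qs(t_i-1)\}^{1/q}\le\prod_i\{1+s(t_i-1)\}.
$$

This is the required bound. ∎
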